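# Expressive Power of Repeated WSTL Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joining a Weighted Signal Temporal Logic (WSTL) formula to copies of itself leaves its meaning unchanged but can let it rank more signals. We ask how many signals each copy is worth. If the formula has $n$ base weights, the disjunction of $k$ copies has rank-capacity at most $(n+\nu-c+o(1))k$. Here $\nu$ is the matching number, and $c$ the number of components, of a graph read off the syntax tree. For a broad class of formulas, $n+\nu-c$ is the exact growth exponent of the number of achievable rankings. Over all formulas, the supremum of the long-run capacity per base weight is exactly $3/2$, while the existing certificate cannot exceed $1$. For an Always operator over $m\ge2$ time steps, capacity is asymptotically additive under repetition if and only if $m\le3$.

## I. Introduction

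WSTL attaches positive weights to the operators of a specification [2]. The weights change how trajectories are scored but not which ones satisfy the specification, so they can be fitted to human preferences without giving up safety [3]. Karagulle, Cardona, Ozay and Vasile [1] measure this flexibility by the *rank-capacity*, the largest number of signals that a formula can put in every order.

They observe that $\phi\lor\phi$ can rank more signals than $\phi$, and leave open when and why such rewriting helps. In their first table, the computed lower bounds double with the number of copies. Their certificate gives each signal its own predicate-time pair, so it never reports more than one signal per base weight. This suggests that copies at best add up. We ask $(i)$ whether copies can cooperate to rank more signals than they have base weights, and $(ii)$ which feature of a formula limits the return on a copy.

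The answer to $(i)$ is yes, by a factor that can approach $3/2$ but not reach it. The limit in $(ii)$ comes from a maximum matching. A matched pair of weights can select a group of signals, and the choice of which groups share a copy stores additional ranking information.

The closest work outside temporal logic concerns classification. Unions of $k$ half-spaces have VC-dimension $O(k)$ in dimension at most three [4], [5], and $\Theta(k\log k)$ in each higher dimension [6]. Our threshold falls at the same place. We borrow the device of encoding an interval by two opposite coordinates from [6], [7]. Orderings induced by a fixed number of parameters are counted in [8], [9] through sign patterns. Here the number of parameters grows with the number of signals, and that method applied directly gives only the bound $(3+o(1))nk$. We combine it with random sampling [10], [11], the Upper Bound Theorem for polytopes, and the Tutte–Berge formula.

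## II. Preliminaries

Write $[N]=\{1,\dots,N\}$. We use the semantics of [1]. Formulas are in positive normal form, have finite horizon, and are built from predicates without the constant $\top$. The operators $\square$ and $\Diamond$ are treated as primitive.

Unrolling $\phi$ at time $0$ gives a tree of min and max nodes. Its set $V$ of *leaves* consists of the predicate-time pairs, with each appearance counted separately. Put $n=|V|$. A leaf $v$ has a value $h_v(s)$ on a signal $s$. Its *base weight* $\widetilde w_v>0$ is the product of the weights on its path.

An *implicant* is a set of leaves obtained by following one child of each max node and all children of each min node. By distributivity, the weighted robustness is
$$r(s,\phi_w)=\max_{M\text{ implicant}}\ \min_{v\in M}\ \widetilde w_v\,h_v(s).$$

For a finite set $\mathcal X$ of signals, $\langle\phi\rangle_{\mathcal X}$ is the set of strict rankings obtained by varying the weights. The set $\mathcal X$ is *rank-realizable* if all $|\mathcal X|!$ rankings occur, and $\mathrm{RC}(\phi)$ is the largest size of such a set. Weights preserve the sign of $r$. Hence two or more rank-realizable signals must share a nonzero sign.

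We call $\phi$ *free* if its base weights can be any positive vector and its leaf values can be any positive vector. Examples are conjunctions and disjunctions of formulas $\square_I\mu$ and $\Diamond_I\mu$ whose predicates $s^i\ge0$ read distinct coordinates. Our upper bounds hold for all formulas, and our constructions use free ones.

We use four published facts.

- **(F1)** $H$ affine functions of $D$ variables have at most $(2H+1)^D$ sign patterns. At most $\sum_{i\le D}\binom Hi$ of these contain no zero [12, Ch. 6].
- **(F2)** For fixed $m$, an artinian monomial ideal with $N$ generators in $m$ variables has $O(N^{\lfloor m/2\rfloor})$ monomials that are maximal outside it. This is the Upper Bound Theorem in the form of [13, Thm. 6.3].
- **(F3)** Every graph has a vertex set $U$ such that its matching number is $|U|+\sum_C\lfloor|C|/2\rfloor$, where $C$ runs over the components left after deleting $U$ (Tutte–Berge [14]).
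- **(F4)** For fixed $q,z$ and $\varepsilon>0$, and large $P$, every subset of $[P]^q$ of density at least $\varepsilon$ contains a product of $q$ sets of size $z$ [15].

## III. Expressivity of Repeated Formulas

Let $\phi^{\lor k}=\phi\lor\dots\lor\phi$ have $k$ separately weighted copies. Let $E_\phi(k,d)$ be the maximum of $|\langle\phi^{\lor k}\rangle_{\mathcal X}|$ over sets of $d$ signals that share a nonzero robustness sign.

**Problem 1 (Return on Repetition).** For fixed $\phi$, determine the growth of $\mathrm{RC}(\phi^{\lor k})$, and of $E_\phi(k,d)$ with $d$ proportional to $k$.

**Definition 1 (Rate).** The graph $G$ of $\phi$ has vertex set $V$. Two leaves are adjacent when their lowest common ancestor is a min node. If $G$ has matching number $\nu$ and $c$ components, the *rate* of $\phi$ is
$$\gamma(\phi)=n+\nu-c.$$

This is the co-occurrence graph of the theory of read-once functions [16]. A max node forms a disjoint union of graphs and a min node forms a join. By induction, the implicants are exactly the maximal cliques.

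**Example 1.** For $\phi_m=\square_{[0,m-1]}(s\ge0)$ the graph is complete, so $\gamma(\phi_m)=\lfloor3m/2\rfloor-1$. One copy has $\mathrm{RC}(\phi_m)=m$. Indeed, a signal can be ranked last only if it is the unique smallest signal at one of the $m$ times. Conversely, $m$ positive signals that each dip deeply at a different time can be put in any order.

*a) Logarithmic coordinates.* For signals of positive robustness, put $a_v=-\log\widetilde w_v$ and $x_v=\log h_v(s)$, with $x_v=-\infty$ if $h_v(s)\le0$. Then $\log r$ equals
$$f_a(x)=\max_M\min_{v\in M}(x_v-a_v).$$
For negative robustness, $-\log|r|$ has the same form, with $a_v=\log\widetilde w_v$ and $x_v=-\log|h_v(s)|$, or $x_v=+\infty$ if $h_v(s)\ge0$. Finitely many valuations witness any ranking set. We may therefore replace infinite entries by large finite ones without losing a ranking.

From now on, signals are points of $\mathbb R^V$. The formula $\phi^{\lor k}$ scores them by the maximum of $k$ functions $f_a$, and we call the entries of $a$ *thresholds*. For a free formula, all points and thresholds are available.

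Each implicant lies in one component of $G$. Each copy is thus a maximum of $c$ *terms*, one for each component $K$. We also write $f_a$ for a term, with $a\in\mathbb R^K$.

*b) Probes.* Given real entries $x_v$ on a clique $Q$, extend $Q$ to an implicant $M$. Put very large entries on $M\setminus Q$ and very negative entries outside $M$. For thresholds in any prescribed bounded set, the resulting signal satisfies
$$f_a(x)=\min_{v\in Q}(x_v-a_v).$$
We call it a *probe on $Q$*.

Section IV bounds the number of rankings (Theorem 1) and shows that the bound is sharp (Theorem 2). Section V turns these results into bounds on rank-capacity (Theorem 3) and finds where additivity first fails (Theorem 4).

## IV. Ranking Sets of Repeated Formulas

### A. An Upper Bound for Every Formula

Fix a component $K$ with matching number $\nu(K)$, and a set $Y$ of $N\ge1$ points. Call $b\in(\mathbb R\cup\{-\infty\})^K$ *empty for $Y$* if $f_b(y)\le0$ for all $y\in Y$.

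Rounding each $b_v$ down to the set $\{y_v:y\in Y\}\cup\{-\infty\}$ preserves emptiness. Every empty vector therefore dominates a coordinatewise minimal one, and the minimal ones have their entries in these sets.

**Lemma 1.** There are $O(N^{\nu(K)})$ minimal empty vectors.

*Proof.* Choose $U\subseteq K$ by (F3), and fix the restriction $b_U$ in one of at most $(N+1)^{|U|}$ ways. Emptiness says that for every $y\in Y$ and every implicant $M\subseteq K$, some $v\in M$ has $y_v\le b_v$.

Discard the pairs $(y,M)$ already satisfied on $U$. If a remaining pair has $M\subseteq U$, there is no empty extension. Otherwise, each remaining $M\setminus U$ is a nonempty clique, so it lies in one component $C$ of $K-U$. Represent the pair by the point $z$ with $z_v=y_v$ on $M\cap C$ and $z_v=+\infty$ on $C\setminus M$.

The constraints now separate over the components. Each $b_C$ must be minimal subject to the condition that none of $O(N)$ points exceeds it in every coordinate.

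In coordinate $v$, encode $+\infty$ by $0$, the distinct finite entries of these points in decreasing order by $1,\dots,l_v$, and $-\infty$ by $l_v+1$. Consider the monomial ideal generated by the encoded points and the pure powers of degree $l_v+1$. Subtracting $1$ from each entry of the code of a minimal $b_C$ gives a monomial that is maximal outside this ideal. By (F2), there are $O(N^{\lfloor|C|/2\rfloor})$ choices. The exponents sum to $\nu(K)$ by (F3). ∎

**Theorem 1 (Number of Rankings).** Fix any formula $\phi$ and any $\alpha>0$. For $d\le\alpha k$,
$$\log E_\phi(k,d)\le\gamma(\phi)\,k\log k+O(k\log\log k).$$

*Proof.* Fix signals $x^1,\dots,x^d$. For a component with a single leaf, only the term with the smallest threshold matters, so we keep just that term. If $n'$ leaves are not isolated, there are now $D=n'k+O(1)$ thresholds.

For each achievable ranking, choose terms $a^j$ that realize it. Perturb them so that, for each $p$, the numbers $x^p_v-a^j_v$ are distinct. The score $r_p$ of signal $p$ then equals $x^p_v-a^j_v$ for exactly one pair $(j,v)$. We say that term $j$ *serves* $p$, and call the map $p\mapsto(j,v)$ the *assignment*.

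Once the assignment is fixed, the scores are affine in the thresholds. By (F1), applied to their $O(k^2)$ differences, one assignment accounts for at most $e^{O(k)}k^{n'k}$ rankings. It suffices to show that, after renumbering terms within components, the number of assignments is at most
$$e^{O(k\log\log k)}\prod_{|K|\ge2}k^{(\nu(K)-1)k}.\tag{1}$$

*Sampling.* Fix one of the chosen realizations and put $y^p=x^p-r_p\mathbf 1$. For a threshold vector $b$ on a component, define its *conflict set*
$$C(b)=\{p:f_b(y^p)>0\}=\{p:f_b(x^p)>r_p\}.$$
There are at most $n(d+1)^n$ distinct conflict sets. Draw $\lceil k/\log k\rceil$ independent uniform elements of $[d]$. They miss a given set of size greater than $\Lambda$ with probability at most $e^{-\Lambda/(\alpha\log k)}$. So, for an integer $\Lambda=O(\log^2k)$, some nonempty set $R$ of size at most $\lceil k/\log k\rceil$ meets every conflict set larger than $\Lambda$.

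Call a term *exposed* if it serves a member of $R$, and *hidden* otherwise. A hidden term has $f_{a^j}(y^i)<0$ for all $i\in R$. Hence $a^j-\varepsilon\mathbf1$ is empty for $\{y^i:i\in R\}$ when $\varepsilon>0$ is small. Choose a minimal empty vector $b^j\le a^j-\varepsilon\mathbf1$. The set $C(b^j)$ contains every signal served by $j$. It misses $R$, so $|C(b^j)|\le\Lambda$.

*Encoding.* We describe the assignment by four items.

1. Record $R$ and the number of exposed terms in each component, numbering these terms first. Also record the order, with ties, of all the numbers
$$x^p_v-a^j_v\quad(j\text{ exposed}),\qquad x^p_v-y^i_v\quad(i\in R).$$
These are $k^{O(1)}$ known affine functions of $O(k/\log k)$ unknowns, namely the exposed thresholds and the $r_i$ for $i\in R$. By (F1), this item has $e^{O(k)}$ possible values.

   It determines the list of minimal empty vectors, each described by naming a member of $R$ or $-\infty$ at every leaf. It also determines every comparison between $f_b(x^p)$ and $f_{b'}(x^p)$ for listed vectors $b,b'$.

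2. For each component, record the multiset of the vectors $b^j$, and number the hidden terms in list order. By Lemma 1, the number of choices is at most
$$\binom{O(k^{\nu(K)})+k}{k}\le e^{O(k)}k^{(\nu(K)-1)k}$$
if $|K|\ge2$, and $O(1)$ otherwise.

3. For each $p$, sort the hidden terms by decreasing $f_{b^j}(x^p)$, breaking ties by index. Items 1 and 2 determine this order. Record the position $\kappa_p$ of the term serving $p$, or $\kappa_p=0$ if that term is exposed.

   The terms with $p\in C(b^j)$ form an initial segment of the order, and this segment contains the serving term if it is hidden. Therefore
$$\sum_p\kappa_p\le\sum_j|C(b^j)|\le nk\Lambda.$$
There are at most $\binom{nk\Lambda+d}{d}\le e^{O(k\log\log k)}$ choices.

4. Record the leaf assigned to each signal, in at most $n^d$ ways.

If $\kappa_p=0$, the serving term is the exposed term with the highest value at $x^p$, which item 1 determines. The four items thus determine the assignment, and (1) follows. ∎

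### B. A Matching Construction

**Definition 2 (Linked Formula).** An edge $e$ of a matching *links to* another edge $e'$ if an endpoint of $e$ is adjacent to both endpoints of $e'$. A formula is *linked* if each component of $G$ has a maximum matching that is connected under this relation, ignoring direction. Isolated leaves are allowed.

**Proposition 1.** Every conjunction of at least three subformulas is linked, and so is every $\phi_m$.

*Proof.* There is nothing to prove if $\nu\le1$. Otherwise, $G$ has at least four vertices and is a join of at least three parts. Take vertices from three different parts, and any fourth vertex. The fourth is adjacent to one of the three, so a matching covers all four. Augmenting paths keep covered vertices covered. Hence some maximum matching meets three parts.

Let the *type* of an edge be the set of parts it meets. At least two types occur in this matching. Among two edges of different types, one has an endpoint in a part missed by the other, and so links to it. The matching is therefore connected. ∎

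Let $\phi$ be free and linked, with $G$ connected and $n\ge2$. Fix a matching as in Definition 2 and a spanning tree of links, numbered $\lambda=1,\dots,\nu-1$. Link $\lambda$ goes from $e_\lambda$ to $e'_\lambda$ through the endpoint $z_\lambda\in e_\lambda$.

For a matched leaf $v$, let $e(v)$ be its edge and $\bar v$ its partner. Choose signs $\sigma_v=\pm1$ with $\sigma_{\bar v}=-\sigma_v$. An unmatched leaf $v$ has a matched neighbor $\bar v$, and we put $e(v)=e(\bar v)$ and $\sigma_v=-\sigma_{\bar v}$.

Given $N$, choose integer scales $L_e\ge2$ with $L_{e'_\lambda}=6\nu N L_{e_\lambda}$. This is possible because the links form a tree. We specify a term by a *slot* $t_e\in[N]$ for each matching edge and a vector $\beta\in(0,1)^V$:
$$a_v=\sigma_vL_{e(v)}t_{e(v)}-\beta_v.$$

The leaves and links are called *roles*, and there are $\gamma(\phi)$ of them. For each role and each $t\in[N]$ we define a probe.

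- The probe $(v,t)$ is on $\{v,\bar v\}$, with $x_v=\sigma_vL_{e(v)}t$ and $x_{\bar v}=1-x_v$.
- The probe $(\lambda,t)$ is on $e'_\lambda\cup\{z_\lambda\}$, with $x_u=L_{e'_\lambda}(\sigma_ut+\frac12)$ for $u\in e'_\lambda$ and $x_{z_\lambda}=3\lambda NL_{e_\lambda}$.

**Lemma 2.** The term gives the probe $(v,t_{e(v)})$ the score $\beta_v$. It gives the probe $(\lambda,t_{e'_\lambda})$ the score
$$L_{e_\lambda}(3\lambda N-\sigma_{z_\lambda}t_{e_\lambda})+\beta_{z_\lambda}.\tag{2}$$
All other probes get negative scores.

*Proof.* The score of $(v,t)$ is $\min(\Delta+\beta_v,\,1-\Delta+\beta_{\bar v})$, where $\Delta=\sigma_vL_{e(v)}(t-t_{e(v)})$. This is $\beta_v$ if $\Delta=0$. Otherwise $|\Delta|\ge2$ and the score is negative.

For $(\lambda,t)$, the leaf $z_\lambda$ contributes (2), which lies between $1$ and $L_{e'_\lambda}/2$. If $t=t_{e'_\lambda}$, the other two leaves contribute more than $L_{e'_\lambda}/2$. Otherwise, one of them contributes less than $1-L_{e'_\lambda}/2<0$. ∎

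The threshold at $z_\lambda$ thus does two jobs. Its fractional part places a leaf probe, and its integer part places a link probe selected by another edge.

**Theorem 2 (Exact Exponent).** If $\phi$ is free and linked, then for every $\alpha>0$,
$$\lim_{k\to\infty}\frac{\log E_\phi(k,\lfloor\alpha k\rfloor)}{k\log k}=\min\{\alpha,\gamma(\phi)\}.$$

*Proof.* The upper bound follows from Theorem 1 and $E_\phi(k,d)\le d!$. For the lower bound, assume $\gamma=\gamma(\phi)>0$.

Suppose first that $G$ is connected, and take $N=k$. Choose any permutations $\pi_\lambda$ of $[k]$. Since the links form a tree, there are $k$ terms that use every slot of every edge once and all satisfy $t_{e_\lambda}=\pi_\lambda(t_{e'_\lambda})$. Give them $nk$ distinct values $\beta_v$.

By Lemma 2, each probe gets a positive score from exactly one term. Two scores with the same fractional part come from the same term and leaf, and then their integer parts differ. The ranking is therefore strict.

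The leaf probes can be put in any order, and the order of the probes of link $\lambda$ determines $\pi_\lambda$. This gives $(nk)!\,(k!)^{\nu-1}\ge(k!)^\gamma$ rankings of $\gamma k$ signals. If $G$ is disconnected, run the construction in each component with an edge, keeping all the $\beta_v$ distinct. The counts multiply and again give at least $(k!)^\gamma$.

For general $d$, apply this with $k'=\min\{k,\lfloor d/\gamma\rfloor\}$ copies. Let the remaining copies duplicate one of these, and add signals with large, well-separated constant entries until there are $d$. Then $E_\phi(k,d)\ge(k'!)^\gamma$, and Stirling's formula finishes the proof. ∎

## V. Rank-Capacity of Repeated Formulas

**Corollary 1.** Every formula satisfies $\mathrm{RC}(\phi^{\lor k})\le(\gamma(\phi)+o(1))k$.

*Proof.* Fix $\varepsilon>0$ and let $d=\lceil(\gamma(\phi)+\varepsilon)k\rceil$. Theorem 1 gives $E_\phi(k,d)<d!$ for large $k$. Subsets of rank-realizable sets are rank-realizable, so the capacity is less than $d$. ∎

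The construction for Theorem 2 yields many rankings but not all of them, because link probes always outrank leaf probes. To obtain every ranking, we let the role of a signal depend on its rank.

### A. The Sharp Constant

Consider the requirement that at least one of $S$ signal coordinates, called *channels*, stays nonnegative:
$$\psi_{S,m}=\bigvee_{i=1}^S\square_{[0,m-1]}(s^i\ge0).$$
It has $Sm$ leaves and rate $S(\lfloor3m/2\rfloor-1)$.

**Theorem 3 (Capacity Approaches the Rate).** For every $m\ge2$,
$$\lim_{S\to\infty}\ \liminf_{k\to\infty}\frac{\mathrm{RC}(\psi_{S,m}^{\lor k})}{Sk}=\Big\lfloor\frac{3m}2\Big\rfloor-1.$$
The same holds with $\limsup$ in place of $\liminf$.

We need a standard mixing property of random permutations.

**Lemma 3.** Let $\delta>0$ and $z(\delta)=\lceil12/\delta^2\rceil$. For every $P$ and all large $N$, there are permutations $\pi_1,\dots,\pi_P$ of $[N]$ with the following property. For all $U,W\subseteq[N]$ of size at least $\delta N$, fewer than $z(\delta)$ indices $i$ have $|\pi_i(U)\cap W|<\delta^2N/2$.

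*Proof.* Choose the permutations independently and uniformly. For fixed $U,W$, an index fails with probability at most $e^{-\delta^2N/8}$, by the hypergeometric Chernoff bound [17, Thm. 2.10]. The property thus fails with probability at most $2^P4^Ne^{-3N/2}$, which tends to zero. ∎

*Proof of Theorem 3.* Corollary 1 gives the upper bound. For the lower bound, put $\gamma=\gamma(\phi_m)$, fix $\varepsilon\in(0,1)$, and set
$$\delta_1=\varepsilon/\gamma,\qquad\eta=\delta_1^2/2,\qquad\delta_2=\eta/(4\gamma).$$
Let $P$ be large in terms of $m$ and $\varepsilon$. Put $S_0=P^{\gamma+1}$ and, for large $k$, put $N=\lfloor(1-\varepsilon)S_0k\rfloor$.

Apply the construction of Section IV-B to $\phi_m$, with matching edges $e_0,\dots,e_{\nu-1}$ and link $\lambda$ going from $e_\lambda$ to $e_0$. Attach the unmatched leaf, if there is one, to $e_0$. For each link take $L_{e_\lambda}=2$ and $\sigma_{z_\lambda}=-1$. Writing $t_\lambda=t_{e_\lambda}$, the score (2) lies in $6\lambda N+2t_\lambda+(0,1)$.

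*Signals.* Let $Q$ be the set of roles, and index the signals by $Q\times[N]$. Lemma 3 gives permutations $\tau_1,\dots,\tau_P$ of $Q\times[N]$ for $\delta_1$, and permutations $\pi_1,\dots,\pi_P$ of $[N]$ for $\delta_2$.

There is a main channel for each tuple $(i,(i_q)_{q\in Q})\in[P]^{\gamma+1}$. In that channel, a signal $p$ with $\tau_i(p)=(q,u)$ is the probe $(q,\pi_{i_q}(u))$.

There are also $\lceil\varepsilon\gamma S_0\rceil$ spare channels. In each of them, the $p$-th signal is a probe on two fixed leaves with entries $(Lp,-Lp)$, where $L=6\nu N$. For $0<y<L$, the thresholds $(Lp-y,-Lp-y)$ give this signal the score $y$ and all others negative scores.

*Realizing a ranking.* List the signals from lowest to highest, and cut the list into $\gamma$ blocks of size $N$. Assign the first $m$ blocks to the leaves and the others to the links in order. Give the first $mN$ signals increasing target scores in $(0,1)$. Give the signal at position $t$ of block $\lambda$ the target interval $6\lambda N+2t+(0,1)$. Any scores that meet these targets induce the ranking.

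A choice of slots in a main channel *covers* the $\gamma$ signals to which it gives positive scores. Call the choice *admissible* if:

- each covered signal belongs to the block of its role in that channel; and
- the covered signal with role $\lambda$ has position $t_\lambda$ in its block.

By Lemma 2, a suitable $\beta$ turns an admissible choice into a term that meets the targets of all its covered signals.

Take a maximal family of admissible choices that cover disjoint sets, with at most $k$ choices per channel. It has at most $N$ members, so at least $\varepsilon S_0$ main channels are not full. Let $U_q$ be the uncovered part of block $q$. These sets have equal size. We claim that this size is less than $\varepsilon N$.

Suppose otherwise. For all but $\gamma z(\delta_1)$ indices $i$, every set
$$U'_q=\{u:(q,u)\in\tau_i(U_q)\}$$
has size at least $\eta N$. Since $P$ is large, for one such $i$ at least an $\varepsilon/2$ fraction of the channels with first index $i$ are not full. Fix this $i$. By (F4), these channels include a product $\{i\}\times\prod_qZ_q$ with $|Z_q|=z(\delta_2)$.

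Write $\Gamma_q(U)=\bigcup_{l\in Z_q}\pi_l(U)$. If $|U|\ge\delta_2N$, then $\Gamma_q(U)$ misses fewer than $\delta_2N$ slots, by Lemma 3 applied to its complement.

For each link $\lambda$, keep in $U'_\lambda$ only those $u$ for which the position of the signal $\tau_i^{-1}(\lambda,u)$ lies in $\Gamma_v(U'_v)$ for both $v\in e_\lambda$. At least $(\eta-2\delta_2)N\ge\delta_2N$ elements remain.

Since $\gamma\delta_2<1$, some slot $t_0$ lies in $\Gamma_q(U'_q)$ for every link $q$ and every leaf $q$ with $e(q)=e_0$. For these roles, choose $i_q\in Z_q$ with $t_0\in\pi_{i_q}(U'_q)$. This determines which signal is the probe $(\lambda,t_0)$, and we let $t_\lambda$ be its position. By the restriction on $U'_\lambda$, for each $v\in e_\lambda$ there is $i_v\in Z_v$ with $t_\lambda\in\pi_{i_v}(U'_v)$.

We have found an admissible choice that covers only uncovered signals, in a channel that is not full. This contradicts maximality and proves the claim.

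Fewer than $\varepsilon\gamma N\le\varepsilon\gamma S_0k$ signals remain, so the spare channels can meet their targets one at a time. Unused terms are disabled by large thresholds. The $\gamma N$ signals are therefore rank-realizable whenever $S\ge S_0+\lceil\varepsilon\gamma S_0\rceil$.

For a given large $S$, take the largest $P$ that satisfies this inequality. Then $S_0/S\to1/(1+\varepsilon\gamma)$ as $S\to\infty$, which gives the lower bound $\gamma(1-\varepsilon)/(1+\varepsilon\gamma)$. Let $\varepsilon\to0$. ∎

**Corollary 2 (Three Signals per Two Weights).** If $n(\phi)$ is the number of base weights of $\phi$, then
$$\sup_\phi\ \limsup_{k\to\infty}\frac{\mathrm{RC}(\phi^{\lor k})}{n(\phi)\,k}=\frac32,$$
and no formula attains the supremum.

*Proof.* Since $\nu\le n/2$ and $c\ge1$, Corollary 1 bounds the limit superior by $3/2-1/n$. Theorem 3 approaches $3/2$ as $m$ grows. ∎

### B. Where Additivity Fails

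Copies can also cooperate on a single scalar signal.

**Theorem 4 (Additivity Threshold).** For $m\in\{2,3\}$, we have $mk\le\mathrm{RC}(\phi_m^{\lor k})\le(m+o(1))k$. For $m\ge4$,
$$\mathrm{RC}(\phi_m^{\lor k})\ge(57m+2)\lfloor k/57\rfloor.$$
Hence, for $m\ge2$, the ratio $\mathrm{RC}(\phi_m^{\lor k})/(k\,\mathrm{RC}(\phi_m))$ tends to $1$ if and only if $m\le3$.

*Proof.* For $m\in\{2,3\}$ we have $\gamma(\phi_m)=m$. The leaf probes in the proof of Theorem 2 give the lower bound, and Corollary 1 gives the upper bound.

For $m\ge4$ it suffices to treat $k=57\ell$. We begin with $m=4$ and index the leaves by $\mathbb Z_4$. Put $N=30\ell$, $Z=3N$ and $L=2Z$.

*Signals.* Every signal and threshold vector has the form $\Omega\cdot\text{level}+\text{offset}$, where $\Omega$ is much larger than all offsets. Vectors with index $j\in\mathbb Z_4$ are written in the coordinate order $(j,j+1,j+2,j+3)$.

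- *Chain $j$* has a signal at each position $t\in[N]$, with offset $(-t,Lt,-Lt,N)$. If $t\equiv2\pmod3$, the signal has class $A_j$ and level $(5,1,2,5)$. Otherwise it has class $B_j$ and level $(4,1,2,7)$.
- Class $C$ has positions $t\in[78\ell]$ and level $(3,3,3,3)$.
- Class $D_j$ has positions $t\in[8\ell]$ and level $(0,7,7,6)$.

In classes $C$ and $D_j$, the offset at leaf $i$ is $(-1)^iLt$, and the signals are grouped into consecutive pairs. There are $230\ell$ signals in all.

A term gives a signal a score below $-Z$ unless the signal's level dominates the term's level. In that case, only the leaves where the levels agree affect the minimum. We use three types of terms. Comparing levels gives the following complete list.

| Type | Level | Dominating classes, and leaves where levels agree |
|---|---|---|
| $\mathrm I_j$ | $(5,1,1,2)$ | $A_j$ on $\{j,j+1\}$; $B_{j+1}$ on $\{j+2,j+3\}$; $A_{j+1}$ on $\{j,j+2,j+3\}$ |
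| $\mathrm{II}_j$ | $(3,1,2,3)$ | $A_j$ and $B_j$ on $\{j+1,j+2\}$; $C$ on $\{j,j+3\}$ |
| $\mathrm{III}_j$ | $(0,1,2,6)$ | $B_j$ on $\{j+1,j+2\}$; $D_j$ on $\{j,j+3\}$ |

Suppose that two leaves have offsets $Lu$ and $-Lu$ at position $u$. For $t<t'$ and $y,y'\in(0,Z)$, their thresholds can be set to produce the *tent*
$$u\mapsto\min\{L(u-t)+y,\ L(t'-u)+y'\}.$$
The tent equals $y$ at $t$ and $y'$ at $t'$. It exceeds $Z$ at positions strictly between them and is below $-Z$ at positions outside them.

*Targets.* Fix a ranking. Cut each chain into $5\ell$ blocks of six consecutive positions. Each block has two $A$-signals, and we call the lower-ranked one its representative. Let $\theta_j$ be the $4\ell$-th lowest representative in chain $j$. Choose $j$ so that $\theta_j$ is the lowest of these four signals. Call a signal *low* if it is ranked at or below $\theta_j$, and give the low signals increasing targets in $(0,1)$.

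Class $A_j$ has at least $4\ell$ low signals. Take the first $4\ell$ by position and group them into consecutive pairs $t_i<t'_i$, with targets $y_i,y'_i$, for $i\in[2\ell]$.

Chain $j+1$ has at least $\ell$ blocks with no low $A$-signal. Select $\ell$ such blocks. Give the $i$-th lowest of their $2\ell$ $A$-signals the target $N+t'_i+y'_i$. These targets increase with $i$ and lie in $(N,Z)$. Give all remaining signals targets in $(N,Z)$ consistent with the ranking.

It remains to choose terms so that every target is attained and none is exceeded.

*Terms serving five signals.* For each $i\in[2\ell]$, use a term of type $\mathrm I_j$. Its offsets are $-t'_i-y'_i$ at leaf $j$ and $Lt_i-y_i$ at leaf $j+1$. It scores the member of $A_j$ at position $u$ by
$$\min\{t'_i-u+y'_i,\ L(u-t_i)+y_i\}.$$
This attains the targets at $t_i$ and $t'_i$, and is negative outside them. Between them it is less than $N$. The members of $A_j$ there are not low, so their targets are not exceeded.

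On the other two leaves, place a tent through the targets of the two $B$-neighbors of the $i$-th selected member of $A_{j+1}$. That member lies strictly inside the tent. Its score is therefore set by leaf $j$ and equals $N+t'_i+y'_i$, as required. The other signals of chain $j+1$ get negative scores.

*Terms serving four signals.* In each chain, group the signals not yet served into consecutive pairs. Chain $j$ gives $13\ell$ pairs, chain $j+1$ gives $12\ell$, and the others give $15\ell$ each.

A pair can skip a position only in chain $j$. It then consists of the two $B$-neighbors of a served $A$-signal, and there are at most $4\ell$ such pairs. Every chain has at least $4\ell$ pairs of two $B$-signals. In chain $j$ this holds because only $6\ell$ $A$-signals remain. In the other chains, each intact block supplies one such pair.

In each chain $j'$, select exactly $4\ell$ pairs of $B$-signals, including all pairs that skip a position. Serve each selected pair, together with a pair from $D_{j'}$, by two tents in a term of type $\mathrm{III}_{j'}$. This type gives any skipped $A$-signal a negative score.

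Serve each of the other $39\ell$ chain pairs, together with a pair from $C$, by two tents in the corresponding term of type II. We have used $2\ell+16\ell+39\ell=57\ell$ terms, and every signal receives its target.

*Longer windows.* Let $m>4$. Mark the $40\ell$ chain signals at positions congruent to $1$ modulo $3$. Also mark one member of each of $17\ell$ pairs in $C$.

Each term of type I or III serves exactly one marked signal, and each chain pair contains at most one. So exactly $22\ell$ terms of type II serve a marked chain signal. Assign the marked pairs of $C$ to the other $17\ell$. Now every term serves exactly one marked signal and scores all other marked signals below $-Z$.

Regard the old signals as probes on the first four leaves. For every new leaf $v$ and marked signal $x$, add a probe with entries $x+Z\mathbf1$ on the first four leaves and $0$ at $v$. Given a ranking of the enlarged set, choose targets as above.

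If this new probe has target $y$, give the term serving $x$ the threshold $-y$ at $v$. That term gives the probe the score $y$, and all other terms give it negative scores. The total is $230\ell+57(m-4)\ell=(57m+2)\ell$ signals. ∎

## VI. Examples

The following formulas are free and linked when $\mu_i=(s^i\ge0)$. Theorem 2 gives their exact exponents, and Corollary 1 bounds their capacities per copy. All four have the same number of base weights.

| Formula | $n$ | $\nu$ | $c$ | $\gamma$ |
|---|---|---|---|---|
| $\Diamond_{[0,42]}\mu_1$ | 43 | 0 | 43 | 0 |
| $\Diamond_{[0,40]}\mu_1\land\mu_2\land\mu_3$ | 43 | 2 | 1 | 44 |
| $\Diamond_{[0,10]}\mu_1\land\Diamond_{[10,20]}\mu_2\land\square_{[0,20]}\mu_3$ | 43 | 21 | 1 | 63 |
| $\square_{[0,42]}\mu_1$ | 43 | 21 | 1 | 63 |

Negating $x$ and $a$ exchanges min and max. The results therefore apply to repetition by conjunction, with $G$ replaced by its complement. For $\mu_1\lor\mu_2$, the rate is $0$ under disjunction and $2$ under conjunction. This agrees with the contrast reported in [1, Table II].

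By Theorem 4, $57$ copies of $\square_{[0,3]}\mu_1$ rank $230$ signals in every order with $228$ base weights. No certificate that gives each signal its own critical predicate-time pair can detect this set.

## VII. Conclusion, Limitations, and Future Work

In the long run, a copy of a formula is worth at most $n+\nu-c$ signals. This number is the exact exponent of the ranking set for free linked formulas. Disjunctions of Always operators over many channels approach it in rank-capacity, so the sharp constant for repetition is $3/2$ signals per base weight.

We have not determined the capacity per copy of a single $\phi_m$ with $m\ge4$. For $m=4$ it lies between $4+2/57$ and $5$. Theorem 3 needs a very large number of channels. All our constructions use designed signals with a wide range of magnitudes and no dynamical constraints. Exact rates remain open for formulas that share weights across time or are not linked. It is also open whether $\mathrm{RC}(\phi)\le(3/2+o(1))\,n$ holds for all large formulas, repeated or not.
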